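# A Differentiable Exact Penalty for Disjunctive Programs under Linear Independence

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct a penalty function with locally Lipschitz gradient for problems whose feasible set is an arbitrary and/or combination of smooth nonstrict inequalities. This covers complementarity, vanishing, switching and cardinality constraints. The function has no additional variables, and its evaluation requires one linear least squares problem. Assume that a level set of the problem is compact and that the gradients of the active constraint functions are linearly independent on it. Then, near that set and below that level, for every large penalty parameter, the function has the same local and global minimizers as the problem and weakly homotopy equivalent strict sublevel sets. Its stationary points there are exactly the feasible points that satisfy a multiplier rule, which is C-stationarity in the case of complementarity constraints. For the classes listed above, every nondegenerate point satisfying this rule is a limit of approximate stationary points of any sequence of differentiable penalties. If the problem also has quadratic growth at a minimizer, a Newton step converges quadratically and is accepted by the line search, without strict complementarity.

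**Keywords** Exact penalty · Multipliers estimate · Disjunctive programming · Complementarity constraints · Cardinality constraints · Critical point theory

## 1 Introduction

A differentiable exact penalty reduces a constrained problem to one smooth unconstrained minimization. The classical constructions apply when the constraints ask a smooth map to lie in a convex set. Many models, however, contain alternatives: one of two quantities must vanish, or all but a few inequalities must hold. When such models are rewritten as nonlinear programs, they usually violate the regularity assumptions on which these penalties depend.

Our starting point is a detail in the work of Andreani, Fukuda and Silva [1]. To weaken the regularity assumption, they added a complementarity term for the *equality* constraints to their multipliers estimate. As a side effect, the estimate no longer distinguishes equalities from inequalities, so it makes sense however the constraints are logically combined. What is missing is a function to play the role of the augmented Lagrangian. We construct one for every and/or combination of nonstrict inequalities.

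The main result is Theorem 4.2. On a neighborhood of a compact level set where linear independence holds, and below that level, one finite penalty parameter reproduces the stationary points, the local and global minimizers, and the weak homotopy type of all strict sublevel sets. No second-order condition, strict complementarity or isolatedness of solutions is assumed. To our knowledge, no differentiable unconstrained function with these properties was known even for a single complementarity constraint.

Section 2 states the problem and reviews earlier work. The penalty is built in Sect. 3 and proved exact in Sect. 4. Section 5 shows that its nondegenerate stationary points are unavoidable when the constraints have a matroid structure, as the usual examples do. Sections 6 and 7 treat the local and global convergence of a Newton-type method.

## 2 Preliminaries

We use *signed indices* $v\in\{\pm1,\dots,\pm m\}$, and for $z\in\mathbb R^m$ we set $z_{-i}:=-z_i$. The *atom* $v$ is the statement $z_v\le0$. A *formula* is built from atoms with the binary operations $\wedge$ (and) and $\vee$ (or). In particular, $z_i=0$ is a conjunction of two atoms. Given a formula $\phi$, consider the disjunctive program

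$$\min\ f(x)\quad\text{s.t.}\quad x\in X:=\{x\in\mathbb R^n:\ \phi(g(x))\text{ holds}\},\tag{DP}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz second derivatives. Let $L(x,\lambda):=f(x)+\langle\lambda,g(x)\rangle$.

The *clauses* of a formula are sets of signed indices, defined recursively. The atom $v$ has the single clause $\{v\}$. The clauses of $\psi\wedge\chi$ are those of $\psi$ and those of $\chi$. The clauses of $\psi\vee\chi$ are the unions of a clause of $\psi$ and a clause of $\chi$. Thus a formula fails at $z$ if and only if it has a clause $C$ with $z_v>0$ for all $v\in C$.

Subformulas may be shared, and the *size* of a formula is its number of distinct subformulas. For example, the statement $\phi_{j,k}$ that at most $k$ of the conditions $\chi_1,\dots,\chi_j$ fail satisfies

$$\phi_{j,k}=\phi_{j-1,k}\wedge(\phi_{j-1,k-1}\vee\chi_j).$$

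Hence a cardinality constraint has size $O(m^2)$, although it may have exponentially many clauses. The clauses will never have to be listed.

Differentiable exact penalties go back to Fletcher [2] for equality constraints. Inequalities were treated by Glad and Polak [3], Di Pillo and Grippo [4] and Lucidi [5]. These works, like [1], insert a least squares multipliers estimate into an augmented Lagrangian. Later extensions cover cones [6, 7], bounds [8], and equality constraints on a convex set [9].

For a nonconvex set of admissible constraint values, the augmented Lagrangian contains a squared distance function that is not differentiable. The same difficulty affects the forward–backward envelope [10]. Wang, Themelis, Markovsky and Patrinos [11] recover differentiability for complementarity constraints with a Lasry–Lions envelope. They reach C-stationary points, in the sense of Scheel and Scholtes [12], as limits of a sequence of subproblems. Penalizing the complementarity products is exact at strongly stationary points [13], and a related approach applies to sparse optimization [14], but these reformulations keep some constraints. Lifting [15, 16] adds variables and turns all weakly stationary points into stationary points.

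The following example shows what can be expected:

$$\min\ (x_1-1)^2+(x_2-1)^2\quad\text{s.t.}\quad x_1\ge0,\ x_2\ge0,\ x_1x_2=0.$$

Its solutions are $(1,0)$ and $(0,1)$. By the mountain pass theorem, a coercive $\mathcal C^1$ function with these two strict minimizers has a third stationary point. The only other feasible point that admits multipliers is the origin, which is C-stationary but not M-stationary. A penalty without spurious stationary points must therefore be stationary at the origin. The product penalty $cx_1x_2$ has instead the infeasible stationary point $x_1=x_2=2/(2+c)$, for every $c>0$.

Jongen, Rückmann and Shikhman [17] showed that C-stationarity governs the topology of the sublevel sets for complementarity constraints. The corresponding notions were identified for or-constraints [18], vanishing constraints [19], switching constraints [20] and sparsity constraints [21]; see [22] for the general stratified theory. The penalty below realizes each of these notions as the equation $\nabla w_c(x)=0$.

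We write $t_+:=\max\{t,0\}$ and use $\circ$ for the componentwise product. The letter $K$ denotes positive constants that may change from line to line. They depend neither on the penalty parameter nor on the point considered. We also use the following fact, which is proved by cutting a segment at its first and last points in the closed set.

**(G)** A continuous map on $\mathbb R^k$ that vanishes on a closed set, and is locally $K$-Lipschitz outside it, is $K$-Lipschitz.

## 3 Constructing the Penalty Function

We begin with the relaxed linear independence condition of [1].

**Definition 3.1** A point $x$ is *regular* if the gradients $\nabla g_i(x)$, $i\in I(x):=\{i:g_i(x)=0\}$, are linearly independent. The set of regular points is denoted by $\mathcal R$.

At feasible points of a problem with complementarity constraints, this is the usual MPCC-LICQ. If $g$ is $\mathcal C^\infty$, Sard's theorem, applied to each subfamily of the $g_i$, gives $\mathcal R=\mathbb R^n$ after almost every constant shift of $g$.

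Near a regular point $x^*$, the functions $g_i$, $i\in I(x^*)$, can be completed to a system of *adapted coordinates* centered at $x^*$. Feasibility depends only on the signs of the $g_i$, so $X$ is locally a cone in these coordinates.

The multipliers estimate of [1], applied to all the constraint functions, is

$$\lambda(x):=\operatorname*{argmin}_{\lambda\in\mathbb R^m}\ \|\nabla_xL(x,\lambda)\|^2+\|g(x)\circ\lambda\|^2.\tag{1}$$

The matrix $A(x)$ of this least squares problem consists of the blocks $Jg(x)^T$ and $\operatorname{diag}g(x)$. It has full column rank exactly when $x\in\mathcal R$. Thus $\mathcal R$ is open, and $\lambda(\cdot)$ has a locally Lipschitz Jacobian on it; compare [1, Proposition 3.1].

**Definition 3.2** A point $x$ is *clause-stationary* if there is $\lambda$ with $\nabla_xL(x,\lambda)=0$ such that, for $z=g(x)$:

- (S1) $\phi(z)$ holds;
- (S2) $z\circ\lambda=0$;
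- (S3) every signed index $v$ with $\lambda_v>0$ belongs to a clause $C$ of $\phi$ such that $z_u\ge0$ and $\lambda_u\ge0$ for all $u\in C$.

If such a point is regular, then $\lambda=\lambda(x)$, because the objective in (1) vanishes at $\lambda$. The definition depends on the formula chosen to describe $X$. For the natural formulas, it gives the following known conditions.

| Constraint | Clauses | Meaning of (S3), given (S1) and (S2) | Known as |
|---|---|---|---|
| $z_1\le0$ | $\{1\}$ | $\lambda_1\ge0$ | KKT |
| $z_1=0$ | $\{1\},\{-1\}$ | no restriction | KKT |
| $0\le z_1\perp z_2\ge0$ | $\{-1\},\{-2\},\{1,2\}$ | $\lambda_1\lambda_2\ge0$ | C-stationarity [12, 17] |
| $\min_iz_i\le0$ | $\{1,\dots,m\}$ | $\lambda\ge0$, and $\lambda=0$ if $\min_iz_i<0$ | stationarity of [18] |
| $z_2\ge0$, $z_1z_2\le0$ | $\{-2\},\{1,2\}$ | $\lambda_1\ge0$, $\lambda_1\lambda_2\ge0$, and $\lambda_2\le0$ if $z_1<0$ | T-stationarity [19] |
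| $z_1z_2=0$ | $\{\pm1,\pm2\}$ (four clauses) | no restriction | W-stationarity [20] |
| at most $k<m$ nonzero $z_i$ | all signings of $k+1$ indices | no restriction | M-stationarity [21] |

**Proposition 3.1** *Every regular local minimizer $x^*$ of* (DP) *is clause-stationary.*

*Proof* Near $x^*$, the manifold $\{x:g_i(x)=0,\ i\in I(x^*)\}$ is feasible. This gives $\lambda$ with $\nabla_xL(x^*,\lambda)=0$ and (S2). Suppose that $\lambda_v>0$. Increasing only the adapted coordinate $g_v$ decreases $f$, so it violates some clause. That clause consists of $v$ and of indices $u$ with $g_u(x^*)>0$, hence with $\lambda_u=0$. It therefore satisfies (S3). □

We now turn formulas into differentiable functions. For $A,B\ge0$, let $A:B:=AB/(A+B)$, with $0:0:=0$, be the parallel sum [23]. Given a formula $\psi$ in a variable $y$, define two functions:

- $P_\psi(y)$ is obtained by replacing each atom $v$ by $(y_v)_+^2$, each $\wedge$ by a sum and each $\vee$ by a parallel sum;
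- $r_\psi(y)$ is obtained by using $(y_v)_+$, maximum and minimum instead.

Both vanish exactly where $\psi$ holds. Encodings of this kind are familiar from Rvachev's R-functions [24]. The *length* of a formula is its number of occurrences of atoms when all shared subformulas are written out.

**Lemma 3.1** *Let $\psi$ have length at most $\ell$, and write $P=P_\psi$ and $r=r_\psi$. Then:*

(a) *$r^2/\ell\le P\le\ell r^2$.*

(b) *$P$ is positively homogeneous of degree two, its gradient is Lipschitz, and*
$$\|\nabla P\|_1\le2\sqrt{\ell P},\qquad\sum_i|y_i|^3|\partial_iP|\le2\ell P^2.$$

(c) *If $(\nabla P(y))_v>0$, then $v$ belongs to a clause $C$ of $\psi$ with $y_u>0$ for all $u\in C$. In particular, $y_i\partial_iP(y)\ge0$ for all $i$.*

*Proof* We use induction, noting that lengths add. Atoms and sums are immediate, with the Cauchy–Schwarz inequality for the first bound in (b). Let $P=A:B$. Part (a) follows from $P\le\min\{A,B\}$ and, when $A,B>0$, from $1/P=1/A+1/B$. Where $A+B>0$, put $\tau:=B/(A+B)$. Then

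$$P=\tau A=(1-\tau)B,\qquad\nabla P=\tau^2\nabla A+(1-\tau)^2\nabla B,$$

which gives both inequalities in (b). Where $A+B=0$, the bounds $0\le P\le A$ give $\nabla P=0$. Moreover, $\|\nabla A\|+\|\nabla B\|\le K\sqrt{A+B}$ and $\|\nabla\tau\|\le K/\sqrt{A+B}$. Thus $\nabla P$ is continuous, and it is Lipschitz by (G).

Finally, if $(\nabla P)_v>0$, we may assume that $(\nabla A)_v>0$ and $B>0$. The first subformula then has a violated clause containing $v$, and the second has a violated clause. Their union proves (c). □

Conditions (S1)–(S3) are themselves a formula, in the variable $(z,\lambda)$:

$$\phi^*:=\phi(z)\wedge\bigwedge_i(z_i=0\vee\lambda_i=0)\wedge\bigwedge_v(\lambda_v\le0\vee\psi_v),\qquad\psi_v:=\bigvee_{C\ni v}\ \bigwedge_{u\in C}(z_u\ge0\wedge\lambda_u\ge0).$$

Here $C$ runs over the clauses of $\phi$, and $\psi_v$ is omitted if $v$ belongs to none. We allow $\psi_v$ to be replaced by any formula that defines the same Boolean function of the atoms. This does not change $r_{\psi_v}$.

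Let $\ell$ be the length of $\phi^*$, and put $P(z):=P_\phi(z)$ and $R(z,\lambda):=\sqrt{P_{\phi^*}(z,\lambda)}$. With

$$\omega_i:=\min\{|z_i|,|\lambda_i|\},\qquad b_v:=\min\Big\{(\lambda_v)_+,\ \min_{C\ni v}\max_{u\in C}\max\{0,-z_u,-\lambda_u\}\Big\},$$

we have

$$r_{\phi^*}=\max\{r_\phi,\ \max_i\omega_i,\ \max_vb_v\},\qquad P\le R^2\le P+2\|\lambda\|^2.\tag{2}$$

Fix the constants $M:=8m\ell$ and $\varepsilon:=1/(72m\ell^{3/2})$, and define

$$\Psi(z,\lambda):=MP(z)+\sum_{i=1}^m\lambda_iz_i\left(1-\sqrt{\frac{z_i^2+\varepsilon^2R^2}{z_i^2+\varepsilon^2R^2+\lambda_i^2}}\ \right),\tag{3}$$

where a term with zero denominator is zero. For $c>0$ and $x\in\mathcal R$, the penalty function is

$$w_c(x):=f(x)+\frac1c\,\Psi\big(cg(x),\lambda(x)\big).\tag{4}$$

When (S1)–(S3) hold, the factor in parentheses in (3) equals one for every nonzero multiplier, so the multiplier acts as it does in the Lagrangian. When they fail, the term $\varepsilon^2R^2$ weakens all the multipliers at once. This is what removes the points whose multipliers have wrong signs.

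*Remark* If $\phi$ has size $N$, then $\phi^*$ can be chosen of size $O(N+m)$. For a subformula $\chi$, obtain $\mathrm{in}(\chi)$ by exchanging $\wedge$ and $\vee$ and replacing each atom $u$ by $z_u\ge0\wedge\lambda_u\ge0$. It states that some clause of $\chi$ meets the sign conditions in (S3). Let $\mathrm{out}(\phi)$ be true. For $\chi\ne\phi$, let $\mathrm{out}(\chi)$ be a disjunction with one term for each parent $\chi'$ of $\chi$. The term is $\mathrm{out}(\chi')$ if $\chi'$ is a conjunction, and $\mathrm{out}(\chi')\wedge\mathrm{in}(\chi'')$ if $\chi'=\chi\vee\chi''$. Then $\psi_v$ is equivalent to $\mathrm{in}(v)\wedge\mathrm{out}(v)$, from which the constant "true" is removed by simplification. Hence, once (1) is solved, evaluating $w_c(x)$ takes $O(N+m)$ arithmetic operations and square roots.

The next result collects the estimates for $\Psi$ that will be needed. The essential one is the lower bound in (c).

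**Proposition 3.2** *The gradient of $\Psi$ is Lipschitz, and the following hold on $\mathbb R^{2m}$:*

(a) *$|\Psi-MP|\le\|\lambda\|^2$ and $\|\nabla(\Psi-MP)\|\le K\|\lambda\|$.*

(b) *$\|\nabla_\lambda\Psi\|\le KR$, $\ \|z\circ\nabla_z\Psi\|\le KR(R+\|\lambda\|)$ and $|\langle z,\nabla_z\Psi\rangle-\Psi|\le KR^2$.*

(c) *$\varepsilon R/3\le\|\nabla_z\Psi-\lambda\|\le KR$.*

*Proof* For scalars $z,\lambda,\sigma$, put $s:=\sqrt{z^2+\sigma^2}$, $q:=\sqrt{s^2+\lambda^2}$ and

$$T(z,\lambda,\sigma):=\lambda z-(zs)(\lambda/q),\qquad T(0):=0.$$

The function $zs$ has a Lipschitz gradient, because it is positively homogeneous of degree two and smooth for $(z,\sigma)\ne0$. The function $\lambda/q$ is smooth outside the origin of $\mathbb R^3$. So $\nabla T$ is locally Lipschitz there, and by homogeneity it is globally Lipschitz. For $s>0$,

$$\nu:=\lambda-T_z=\frac{\lambda s}q\Big(1+\frac{z^2\lambda^2}{s^2q^2}\Big),\quad T_\lambda=z\Big(1-\frac{s^3}{q^3}\Big),\quad T_\sigma=-\frac{z\lambda^3\sigma}{sq^3},\quad zT_z-T=-\frac{z^3\lambda^3}{sq^3}.$$

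Let $\omega:=\min\{|z|,|\lambda|\}$. Since $|z\lambda|/q\le\omega$ and $1-s/q\le\lambda^2/q^2$, we obtain

$$|T|\le\omega|\lambda|,\quad|T_\lambda|\le3\omega,\quad|T_\sigma|\le\min\{\omega,|\sigma|\},\quad|zT_z-T|\le\omega^2,\tag{5}$$

$$\nu\lambda\ge0,\qquad\tfrac1{\sqrt2}\min\{|\lambda|,s\}\le|\nu|\le2\min\{|\lambda|,s\}.\tag{6}$$

By continuity, these bounds also hold for $s=0$.

We return to vectors and set $\sigma:=\varepsilon R$, so that $\Psi=MP+\sum_iT(z_i,\lambda_i,\sigma)$. By Lemma 3.1, $\sigma$ is Lipschitz. Where $\sigma>0$, its gradient has local Lipschitz modulus at most $K/\sigma$. The same lemma and Euler's identity give

$$\|\nabla\sigma\|_1\le\varepsilon\sqrt\ell,\qquad\|z\circ\nabla_z\sigma\|_1\le\sigma.\tag{7}$$

Where $\sigma=0$, we have $T_\sigma=0$, so the chain rule remains valid with the convention $\nabla\sigma:=0$. The products $T_\sigma\nabla\sigma$ are Lipschitz by $|T_\sigma|\le\sigma$ and (G). Hence $\nabla\Psi$ is Lipschitz. Writing $\pi:=M\nabla P(z)$ and $\nu_i:=\nu(z_i,\lambda_i,\sigma)$, we have

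$$\nabla_z\Psi-\lambda=\pi-\nu+\Big(\sum_iT_\sigma(z_i,\lambda_i,\sigma)\Big)\nabla_z\sigma.\tag{8}$$

Note that $\omega_i\le KR$, $\|\pi\|\le KR$, $\|z\circ\pi\|_1=2MP$ and $|\nu_i|\le2(\omega_i+\sigma)$. Together with (5)–(8), this proves (a), (b) and the upper bound in (c).

For the lower bound, put $\delta:=\|\pi-\nu\|_\infty$, $\Gamma:=\delta+2\sigma$ and $p:=\sqrt{P(z)}$. We estimate the three parts of $r_{\phi^*}$ in (2).

1. *Feasibility.* Suppose that $p>0$, and consider Euler's identity $\sum_iz_i\partial_iP=2p^2$. By Lemma 3.1(b), the indices with $|z_i|>\sqrt{2\ell}\,p$ contribute at most $p^2$. For the other indices, (6) gives $|\pi_i|\le\Gamma+2\sqrt{2\ell}\,p$. Therefore
$$Mp^2\le m\sqrt{2\ell}\,p\,\Gamma+4m\ell p^2.$$
It follows that $p\le\Gamma/\sqrt{8\ell}$, which also holds if $p=0$. In particular, $r_\phi\le\Gamma$.

2. *Complementarity.* By the first step, $\|\pi\|_1\le2M\sqrt\ell\,p\le4\sqrt2\,m\ell\,\Gamma$. Using (6) and $\ell\ge2$, we get
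$$\sum_i\omega_i\le\sqrt2\,\|\nu\|_1\le\sqrt2\,(\|\pi\|_1+m\delta)\le9m\ell\,\Gamma.\tag{9}$$

3. *Signs.* We claim that $\min\{b_v,\sigma\}\le\sqrt2\,\delta$ for every $v$. Otherwise, (6) gives $\nu_v>\delta$, so $\pi_v>0$. By Lemma 3.1(c), there is a clause $C\ni v$ with $z_u>0$ for all $u\in C$. By the definition of $b_v$, some $u\in C$ has $\lambda_u\le-b_v$, and then $\nu_u<-\delta$ by (6). But $z_u>0$ implies $\pi_u\ge0$, which contradicts the definition of $\delta$.

Suppose that $\sigma>\sqrt2\,\delta$. Then all $b_v\le\sqrt2\,\delta$, and $\Gamma\le3\sigma$. The three steps give

$$\sigma\le\varepsilon\sqrt\ell\,r_{\phi^*}\le27\varepsilon m\ell^{3/2}\sigma<\sigma,$$

which is impossible. Hence $\sigma\le\sqrt2\,\delta$ and $\Gamma\le4\delta$. By (5), (7) and (9), the last term in (8) has norm at most $36\varepsilon m\ell^{3/2}\delta=\delta/2$. We conclude that $\|\nabla_z\Psi-\lambda\|\ge\delta/2\ge\sigma/3$. □

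## 4 Exactness Results

Define the *infeasibility measure* $\mathcal F(x):=MP(g(x))$ and the residuals

$$R_c(x):=R\big(cg(x),\lambda(x)\big),\qquad e_c(x):=R_c(x)+\|\nabla_xL(x,\lambda(x))\|.$$

For any $c>0$, a regular point is clause-stationary if and only if $e_c(x)=0$. By Lemma 3.1(c), $e_c(x)$ is nondecreasing in $c$. On a compact subset of $\mathcal R$ and for $c\ge1$, Proposition 3.2(a) and (2) give

$$|w_c-f-c\mathcal F|\le K/c,\qquad\|\nabla w_c-c\nabla\mathcal F\|\le K,\qquad R_c\le K\big(1+c\sqrt{\mathcal F}\big).\tag{10}$$

We first show that, near the feasible set, the gradient of $w_c$ measures clause-stationarity uniformly in $c$.

**Proposition 4.1** *For each compact set $\Omega\subset\mathcal R$, there are $\bar c\ge1$ and $\eta,K>0$ such that*

$$e_c(x)/K\le\|\nabla w_c(x)\|\le Ke_c(x)$$

*whenever $c\ge\bar c$, $x\in\Omega$ and $\mathcal F(x)\le\eta$.*

*Proof* Write $\lambda:=\lambda(x)$ and $\mu:=\nabla_z\Psi(cg(x),\lambda)$. Then

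$$\nabla w_c(x)=\nabla_xL(x,\mu)+\frac1cJ\lambda(x)^T\nabla_\lambda\Psi(cg(x),\lambda).\tag{11}$$

The upper bound follows from Proposition 3.2(b), (c). Since $\lambda$ solves the least squares problem (1), orthogonality gives

$$\|A(x)(\mu-\lambda)\|^2+\|\nabla_xL(x,\lambda)\|^2\le\|\nabla_xL(x,\mu)\|^2+\|g(x)\circ\mu\|^2.$$

The smallest singular value of $A(x)$ is bounded away from zero on $\Omega$. By Proposition 3.2(c), the left side is therefore at least $e_c^2/K$. We bound the right side by (11) and Proposition 3.2(b), and then use (10):

$$e_c\le K\|\nabla w_c\|+\frac KcR_c(1+R_c)\le K\|\nabla w_c\|+K\Big(\frac1c+\sqrt{\mathcal F}\Big)e_c.$$

For large $\bar c$ and small $\eta$, the last term is at most $e_c/2$. □

This yields the counterpart for (DP) of the alternative in [1, Theorem 4.1].

**Theorem 4.1** (a) *If $x\in\mathcal R$ is clause-stationary, then $\nabla w_c(x)=0$ and $w_c(x)=f(x)$ for all $c>0$.*

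(b) *Let $c_k\to\infty$, $x^k\to\bar x\in\mathcal R$ and $\nabla w_{c_k}(x^k)\to0$. Then $\bar x$ is either clause-stationary or an infeasible stationary point of $\mathcal F$. In the first case, for all large $k$, $\nabla w_{c_k}(x^k)=0$ implies that $x^k$ is clause-stationary.*

*Proof* Part (a) follows from (3), (11) and Proposition 3.2 with $R=0$. In (b), the second bound in (10) gives $\nabla\mathcal F(\bar x)=0$. If $\bar x$ is feasible, Proposition 4.1 gives $e_1(x^k)\le e_{c_k}(x^k)\le K\|\nabla w_{c_k}(x^k)\|$ for large $k$. The remaining claims follow. □

To compare minimizers and sublevel sets, we work under the following assumption.

**Assumption 4.1** The number $a>\inf_Xf$ and the bounded open set $U$ satisfy

$$\{x\in X:f(x)\le a\}\subset U,\qquad\overline U\subset\mathcal R.$$

Such a set $U$ exists whenever this level set is compact and consists of regular points. If moreover $\mathcal R=\mathbb R^n$, any large ball will do. For $b\le a$, put

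$$X^b:=\{x\in X:f(x)<b\},\qquad W_c^b:=\{x\in U:w_c(x)<b\}.$$

The classical proofs of exactness use the inequality $w_c\le f$ on $X$; see [1, Lemma 4.3]. It cannot hold here. In the example of Sect. 2, $f$ decreases linearly along feasible rays from the origin, where $w_c=f$ and $\nabla w_c=0$. Instead, we follow the level sets of $w_c$ as $c\to\infty$, using a deformation in the manner of Moser [25].

**Proposition 4.2** *Under Assumption 4.1, there are $\bar c\ge1$ and maps $\Phi_{c,t}:W_c^a\to W_t^a$, for $c,t\ge\bar c$, with the following properties.*

(a) *The estimate of Proposition 4.1 holds on $W_c^a$.*

(b) *$\Phi_{c,t}(x)$ is continuous in $(c,t,x)$, $\ \Phi_{t,c}=\Phi_{c,t}^{-1}$, and $w_t(\Phi_{c,t}(x))=w_c(x)$. Clause-stationary points are fixed.*

(c) *As $t\to\infty$, $\Phi_{c,t}$ converges uniformly to a continuous map $\Pi_c:W_c^a\to X$, and*

$$f(\Pi_c(x))\le w_c(x),\qquad\|\Pi_c(x)-x\|\le K/\sqrt c,\qquad\Pi_t\circ\Phi_{c,t}=\Pi_c.\tag{12}$$

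*Proof* By (10), $\mathcal F\le K/c$ and $R_c\le K\sqrt c$ on $\{x\in\overline U:w_c(x)\le a\}$. This proves (a) for large $\bar c$. We may also assume that $w_c>a$ on $\partial U$ for $c\ge\bar c$. Indeed, otherwise (10) and compactness would give a feasible point of $\partial U$ with $f\le a$.

By (a) and Theorem 4.1(a), the stationary points of $w_c$ in $W_c^a$ are the clause-stationary points in $X^a$. This set does not depend on $c$. Define $V(c,x):=0$ on it and, elsewhere in $W_c^a$,

$$V(c,x):=-\,\partial_cw_c(x)\,\frac{\nabla w_c(x)}{\|\nabla w_c(x)\|^2}.$$

With $z=cg(x)$, we have $\partial_cw_c=c^{-2}(\langle z,\nabla_z\Psi\rangle-\Psi)$. Proposition 3.2(b) gives $|\partial_cw_c|\le KR_c^2/c^2$. Together with (a), this yields

$$\|V(c,x)\|\le KR_c(x)/c^2\le Kc^{-3/2}.\tag{13}$$

In particular, $V$ is continuous.

Consider the equation $x'(t)=V(t,x(t))$. Away from the stationary points, $V$ is locally Lipschitz. Near a stationary point $\bar x$, the first bound in (13) gives $\|V(t,x)\|\le K\|x-\bar x\|$. By Gronwall's inequality, a solution that meets $\bar x$ is constant. Solutions are therefore unique, and so they depend continuously on the initial data [26, Theorem V.2.1].

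The value $w_t(x(t))$ is constant along a solution. Since $w_t>a$ on $\partial U$, solutions exist on all of $[\bar c,\infty)$. Their flow $\Phi_{c,t}$ satisfies (b).

The last bound in (13) is integrable at infinity. This gives the uniform convergence and the last two relations in (12). Finally, (10) gives $f+t\mathcal F\le w_c(x)+K/t$ at $\Phi_{c,t}(x)$. Letting $t\to\infty$ shows that $\Pi_c(x)\in X$ and $f(\Pi_c(x))\le w_c(x)$. □

We can now prove the main result. Recall that a weak homotopy equivalence induces a bijection of path components and isomorphisms of all homotopy and homology groups.

**Theorem 4.2** *Under Assumption 4.1, there is $\bar c$ such that, for every $c\ge\bar c$:*

(a) *The stationary points of $w_c$ in $W_c^a$ are exactly the clause-stationary points in $X^a$, and $w_c=f$ at these points.*

(b) *The local minimizers of $w_c$ in $W_c^a$ are exactly the local minimizers of* (DP) *in $X^a$.*

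(c) *The global minimizers of $w_c$ over $U$ are exactly the global solutions of* (DP).

(d) *For every $b\le a$, the map $\Pi_c:W_c^b\to X^b$ is a weak homotopy equivalence.*

*Proof* Take $\bar c$ from Proposition 4.2. Part (a) was shown in its proof.

(b) Let $x^*\in X^a$ be a local minimizer of (DP). By Proposition 3.1, $w_c(x^*)=f(x^*)$ and $\Pi_c(x^*)=x^*$. For $x$ near $x^*$, the feasible point $\Pi_c(x)$ is near $x^*$. Hence

$$w_c(x)\ge f(\Pi_c(x))\ge f(x^*)=w_c(x^*).$$

Conversely, let $x^*$ minimize $w_c$ on a closed ball of radius $2\rho$, centered at $x^*$ and contained in $W_c^a$. By (a), $x^*$ is clause-stationary and $w_c(x^*)=f(x^*)=:f^*$. Suppose that there are feasible points $x^k\to x^*$ with $f(x^k)<f^*$. Since $X$ is a cone in adapted coordinates, there are paths $\gamma_k$ in $X$ from $x^*$ to $x^k$ whose diameters tend to zero. By (10), we can choose $t_k\to\infty$ with $w_{t_k}(x^k)<f^*$, and then $\max_{\gamma_k}w_{t_k}\to f^*<a$.

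For large $k$, the path $\Phi_{t_k,c}\circ\gamma_k$ starts at $x^*$ and ends at a point where $w_c<f^*$. It therefore contains a point $y^k$ with $\|y^k-x^*\|=\rho$. Any accumulation point $y$ of $\{y^k\}$ satisfies $w_c(y)\le f^*$, so it is an interior minimizer of $w_c$ on the ball. Thus $y$ is stationary, and $\Pi_c(y)=y\ne x^*$. On the other hand, $\Pi_c(y^k)\in\Pi_{t_k}(\gamma_k)$, so $\Pi_c(y^k)\to x^*$ by (12). This contradicts the continuity of $\Pi_c$.

(c) The problem has solutions by compactness, and $w_c=\min_Xf$ at each of them. By (12), $w_c\ge\min_Xf$ on $W_c^a$, and hence on $U$. Conversely, a minimizer of $w_c$ over $U$ is a stationary point in $W_c^a$. By (a), it is feasible, with $f=w_c=\min_Xf$.

(d) Let $B$ be a closed ball of any dimension $k\ge0$. Let $\alpha:\partial B\to W_c^b$ and $\beta:B\to X^b$ be continuous, with $\beta=\Pi_c\circ\alpha$ on $\partial B$. It suffices to extend $\alpha$ to a map $\tilde\alpha:B\to W_c^b$ such that $\Pi_c\circ\tilde\alpha$ is homotopic to $\beta$ relative to $\partial B$. Indeed, this gives injectivity on homotopy classes in dimension $k-1$ and surjectivity in dimension $k$.

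Put $\Phi_{c,\infty}:=\Pi_c$, and enlarge $B$ by attaching a collar $\partial B\times[0,1]$ along $\partial B\times\{0\}$. For $t\in[c,\infty]$, extend $\beta$ to the enlarged ball by

$$\beta_t(y,\theta):=\Phi_{c,t/\theta}(\alpha(y)),\qquad(y,\theta)\in\partial B\times[0,1].$$

Choose $b'<b$ that bounds $w_c\circ\alpha$ and $f\circ\beta$ from above. By (10), $w_t\le f+K/t$ on $X\cap U$, and $w_t\le w_{t'}+K/t$ on $U$ for $t'\ge t$. Hence $w_t\circ\beta_t\le b'+K/t$. So $\beta_t$ takes values in $W_t^b$ for all finite $t\ge t_0$, if $t_0$ is large.

The map $\tilde\alpha:=\Phi_{t_0,c}\circ\beta_{t_0}$ takes values in $W_c^b$ and equals $\alpha$ on the outer boundary. The maps $\Pi_t\circ\beta_t$, $t\ge t_0$, take values in $X^b$ and equal $\Pi_c\circ\alpha$ on that boundary. They start at $\Pi_c\circ\tilde\alpha$ and, by (12), converge uniformly to $\beta_\infty$. This last map is $\beta$ with a constant collar. Identifying the enlarged ball with $B$ completes the proof. □

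## 5 Unavoidable Stationary Points

A clause-stationary point may admit feasible descent directions. It is natural to ask whether another differentiable penalty could exclude such points. We show that, for the usual constraints, it cannot exclude the nondegenerate ones. The argument is in the spirit of the cell attachment theorems in [17–22].

**Definition 5.1** A sequence $\{u_k\}$ of $\mathcal C^1$ functions on an open set $O$ is a *penalty sequence* if:

- $u_k\to f$ uniformly on compact subsets of $X\cap O$;
- whenever $x^k\to x\in O$, the value $\liminf_ku_k(x^k)$ is at least $f(x)$ if $x\in X$, and is $+\infty$ otherwise.

Its *asymptotic stationary set* $\mathcal A$ consists of the points $x\in O$ for which, along a subsequence, there are $x^k\to x$ with $\nabla u_k(x^k)\to0$.

For $c_k\to\infty$, both $\{f+c_k\mathcal F\}$ and $\{w_{c_k}\}$ are penalty sequences on $\mathcal R$. For the second, Theorem 4.1 says that $\mathcal A\cap X$ is exactly the set of regular clause-stationary points.

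**Definition 5.2** The formula $\phi$ is *matroidal* if, for every set $S$ containing exactly one of $i$ and $-i$ for each $i$, the clauses contained in $S$ are the circuits of a matroid on $S$.

All the formulas in the table of Sect. 3 are matroidal. So is the requirement that at most $k$ inequalities be violated. In each case, the matroid is a direct sum of uniform matroids. Conjunctions of matroidal formulas in disjoint sets of indices are again matroidal.

We use the following fact [27]: the simplicial complex of independent sets of a matroid of rank $r\ge1$ without coloops has nonzero reduced homology in dimension $r-1$. A coloop is an element that belongs to no circuit.

**Theorem 5.1** *Let $\phi$ be matroidal, and let $x^*$ be a regular clause-stationary point with multiplier $\lambda^*$. Assume that $x^*$ is nondegenerate, that is, $\lambda_i^*\ne0$ for all $i\in I(x^*)$ and the quadratic form $\nabla_{xx}^2L(x^*,\lambda^*)$ is nonsingular on $\{d:\langle\nabla g_i(x^*),d\rangle=0,\ i\in I(x^*)\}$.*

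*Then $x^*\in\mathcal A$ for every penalty sequence $\{u_k\}$ on a neighborhood of $x^*$. If $x^*$ is isolated in $\mathcal A$, then $u_k$ has a stationary point $x^k$ for all large $k$, with $x^k\to x^*$.*

*Proof* Put $S_0:=\{v:g_v(x^*)>0\}$ and $S_1:=\{v:\lambda_v^*>0\}$. By nondegeneracy, $S:=S_0\cup S_1$ is a set as in Definition 5.2. In its matroid, $S_0$ is independent by (S1). The clauses provided by (S3) lie in $S$, so $S_1$ contains no coloop. The contraction by $S_0$ therefore has no coloops. Its independent sets form the complex

$$\Delta:=\{E\subseteq S_1:\ S_0\cup E\text{ contains no clause}\}.$$

Let $f^*:=f(x^*)$. Choose adapted coordinates $x=(z,y',y'')$, with $z=(g_v)_{v\in S_1}$ and $y'\in\mathbb R^j$, in which

$$f=f^*-\sum_{v\in S_1}\lambda_v^*z_v-\|y'\|^2+\|y''\|^2+o\big(\|z\|+\|y'\|^2+\|y''\|^2\big).\tag{14}$$

Norms, gradients and closed balls $B_\rho$ are taken in these coordinates. Consider the cone

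$$Y:=\{(z,y',0):\ z\ge0,\ \operatorname{supp}z\in\Delta\}.$$

Near the origin, $Y$ is feasible, and $f<f^*$ on $Y\setminus\{0\}$. The set $Y\cap\partial B_\rho$ is homeomorphic to the join of $\Delta$ with the unit sphere of $\mathbb R^j$. By the fact quoted above, it is either empty or has nonzero reduced homology. In particular, the contractible set $Y\cap B_\rho$ admits no retraction onto it.

Let $\theta(z):=\max_{E\notin\Delta}\min_{v\in E}(z_v)_+$, where $E$ runs over subsets of $S_1$ and an empty maximum is zero. The map

$$\chi(z,y',y''):=\big((z-\theta(z)\mathbf 1)_+,\ y',\ 0\big)$$

is a continuous retraction onto $Y$. At feasible points near the origin, $\theta(z)=0$. If also $\chi=0$, then $z\le0$ and $y'=0$, so $f\ge f^*$ by (14). For small $\rho$, compactness and Definition 5.1 now give

$$\liminf_{k\to\infty}\ \min\{u_k(x):x\in B_{2\rho},\ \chi(x)=0\}\ge f^*.\tag{15}$$

Fix such a $\rho$ and any $\gamma>0$. We claim that, for all large $k$, either $u_k$ has a stationary point in $B_\rho$, or $\|\nabla u_k\|<\gamma$ somewhere in the annulus $\rho\le\|x\|\le2\rho$.

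Suppose that this fails for infinitely many $k$. For these $k$, smoothing $-\frac23\gamma\nabla u_k/\|\nabla u_k\|^2$ gives a smooth field $\xi_k$ such that $\langle\nabla u_k,\xi_k\rangle\le-\gamma/2$ on $B_{2\rho}$ and $\|\xi_k\|<1$ on the annulus. For $x\in Y\cap B_\rho$, let $h_k(x)$ be the point reached by following $\xi_k$ from $x$ for time $\rho-\|x\|$. This time is too short to cross the annulus. Thus $h_k$ is well defined and continuous, and it fixes $Y\cap\partial B_\rho$. Uniformly in $x$,

$$u_k(h_k(x))\le f(x)-\frac\gamma2(\rho-\|x\|)+o(1).$$

The maximum over $Y\cap B_\rho$ of $f(x)-\frac\gamma2(\rho-\|x\|)$ is smaller than $f^*$. By (15), $\chi\circ h_k$ has no zeros for large $k$. Then $\rho\,\chi(h_k(x))/\|\chi(h_k(x))\|$ is a retraction of $Y\cap B_\rho$ onto $Y\cap\partial B_\rho$, a contradiction.

Letting $\rho,\gamma\to0$ in the claim gives $x^*\in\mathcal A$. If $x^*$ is isolated in $\mathcal A$, then for each small $\rho$, compactness gives a $\gamma$ for which the second alternative fails for all large $k$. This proves the last assertion. □

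## 6 Local Convergence Results

Near a solution, a fast step can be computed without exploring the branches of the feasible set. As in [28], we use an active-set Newton step, with an identification rule of the type introduced in [29]. Let $I:=\{i:|g_i(x)|\le\sqrt{e_1(x)}\}$. When the matrix below is nonsingular, define $d(x)$ by

$$\begin{bmatrix}\nabla_{xx}^2L(x,\lambda(x))&Jg_I(x)^T\\Jg_I(x)&0\end{bmatrix}\begin{bmatrix}d(x)\\\mu\end{bmatrix}=-\begin{bmatrix}\nabla f(x)\\g_I(x)\end{bmatrix}.\tag{16}$$

As in [1], no third derivatives appear.

**Assumption 6.1** The point $x^*\in X$ is regular, and there is $\gamma>0$ such that $f(x)\ge f(x^*)+\gamma\|x-x^*\|^2$ for all $x\in X$ near $x^*$.

**Lemma 6.1** *Under Assumption 6.1, $\|x-x^*\|\le Ke_1(x)$ for all $x$ near $x^*$.*

*Proof* Let $\lambda^*:=\lambda(x^*)$ and $\theta:=\sqrt\ell\,e_1(x)$. By Proposition 3.1, $\theta\to0$ as $x\to x^*$. By (2) and Lemma 3.1(a), every clause contains an index $v$ with $g_v(x)\le\theta$, and $\min\{|g_i(x)|,|\lambda_i(x)|\}\le\theta$ for all $i$.

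For $x$ near $x^*$, the set $E:=\{i:|g_i(x)|\le\theta\}$ satisfies $\operatorname{supp}\lambda^*\subseteq E\subseteq I(x^*)$. Obtain $x'$ from $x$ by setting the adapted coordinates $g_i$, $i\in E$, to zero. Obtain $\lambda'$ from $\lambda(x)$ by setting the entries outside $E$ to zero. Then $x'\in X$, $\|x'-x\|\le K\theta$ and $\|\nabla_xL(x',\lambda')\|\le K\theta$.

Put $h:=x'-x^*$. For $i\in E$, we have $g_i(x')=g_i(x^*)=0$, so $\langle\nabla g_i(x^*),h\rangle=O(\|h\|^2)$. Since $\lambda'\to\lambda^*$, it follows that $\langle\nabla_xL(x^*,\lambda'),h\rangle=o(\|h\|^2)$. The trapezoidal rule gives

$$\gamma\|h\|^2\le L(x',\lambda')-L(x^*,\lambda')=\tfrac12\big\langle\nabla_xL(x',\lambda')+\nabla_xL(x^*,\lambda'),h\big\rangle+O(\|h\|^3)\le K\theta\|h\|+o(\|h\|^2).$$

Hence $\|h\|\le K\theta$, and the result follows. □

The next theorem excludes the Maratos effect. Its last step adapts an argument of Facchinei [30].

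**Theorem 6.1** *Let Assumption 4.1 hold, and let $x^*\in X^a$ satisfy Assumption 6.1. Fix $c\ge\bar c$, with $\bar c$ from Proposition 4.2, and $\kappa\in(0,1/2)$. For all $x$ near $x^*$, the step $d=d(x)$ is defined, $\|x+d-x^*\|\le K\|x-x^*\|^2$, and*

$$\langle\nabla w_c(x),d\rangle\le-\max\{\|d\|,\|\nabla w_c(x)\|\}^3,\tag{17}$$

$$w_c(x+d)\le w_c(x)+\kappa\langle\nabla w_c(x),d\rangle.\tag{18}$$

*Proof* Put $h:=x-x^*$. By Lemma 6.1, $I=I(x^*)$ for small $h$. Quadratic growth on the locally feasible manifold $\{g_I=0\}$ makes $\nabla_{xx}^2L(x^*,\lambda^*)$ positive definite on its tangent space. Thus the matrix in (16) has a bounded inverse near $x^*$. Since $\lambda(x)-\lambda^*=O(\|h\|)$, the pair $(-h,\lambda_I^*)$ solves (16) up to $O(\|h\|^2)$. Hence $d=-h+O(\|h\|^2)$.

Let $D(x):=w_c(x)-w_c(x^*)$. By Theorem 4.2(b), $D\ge0$ near $x^*$. Applying this after a short gradient step shows that $D(x)$ is at least a positive multiple of $\|\nabla w_c(x)\|^2$. By Proposition 4.2(a) and Lemma 6.1, it is therefore at least a positive multiple of $\|h\|^2$.

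The map $\nabla\Psi$ is Lipschitz and semialgebraic, so it is directionally differentiable. Since $\nabla_\lambda\Psi$ vanishes at $(cg(x^*),\lambda^*)$, formula (11) shows that $\nabla w_c$ is directionally differentiable at $x^*$. Being locally Lipschitz, it satisfies $\nabla w_c(x)=H(h)+o(\|h\|)$ with $H$ positively homogeneous. Integration gives $D(x)=\frac12\langle H(h),h\rangle+o(\|h\|^2)$. As $D(x+d)=O(\|h\|^4)$, we obtain

$$\langle\nabla w_c(x),d\rangle=-(2+o(1))D(x),\qquad w_c(x+d)-w_c(x)=-(1+o(1))D(x).$$

These relations imply (17) and (18). □

## 7 Globalization

Proposition 4.1 allows the penalty parameter to be updated by a test of the Glad–Polak type [1, 3].

**Algorithm 7.1** Newton-type method for (DP).

1. Choose $x^0\in\mathcal R$, $c\ge1$ and $\kappa\in(0,1/2)$. Set $k=0$.
2. If $e_c(x^k)=0$, stop.
3. While $c\|\nabla w_c(x^k)\|<e_c(x^k)$, double $c$.
4. Let $d^k:=d(x^k)$ if this step is defined and satisfies (17). Otherwise, let $d^k:=-\nabla w_c(x^k)$.
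5. Take the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that $x^k+td^k\in\mathcal R$ and $w_c(x^k+td^k)\le w_c(x^k)+\kappa t\langle\nabla w_c(x^k),d^k\rangle$.
6. Put $x^{k+1}:=x^k+td^k$, increase $k$ by one and return to step 2.

**Theorem 7.1** *Assume that the iterates remain in a compact set $\Omega\subset\mathcal R$ that contains no infeasible stationary point of $\mathcal F$. Then $c$ is doubled only finitely many times. Either the algorithm stops at a clause-stationary point, or all its accumulation points are clause-stationary.*

*If an accumulation point $x^*$ and the final value of $c$ satisfy the hypotheses of Theorem 6.1, then unit Newton steps are eventually taken, and $x^k\to x^*$ Q-quadratically.*

*Proof* Let $\eta$ be as in Proposition 4.1. Where $\mathcal F\le\eta$ in $\Omega$, we have $c\|\nabla w_c\|\ge e_c$ for all large $c$. On the rest of $\Omega$, $\|\nabla\mathcal F\|$ is bounded away from zero. There, (10) gives $\|\nabla w_c\|\ge c/K-K$ and $e_c\le Kc$, so the same inequality holds for all large $c$. Thus $c$ is eventually constant.

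By (17), the directions are bounded and gradient related. Short steps from $\Omega$ remain in $\mathcal R$. The standard theorem for the Armijo rule [31, Proposition 1.2.1] therefore shows that $\nabla w_c$ vanishes at every accumulation point. Step 3 then forces $e_c=0$ at such a point. The last assertion follows from Theorem 6.1 as soon as one iterate is close enough to $x^*$. □

## 8 Conclusion

Under linear independence on a compact level set, a problem with arbitrary and/or constraints can be replaced, near that set and below that level, by one differentiable unconstrained function. This function has the same minimizers and weakly homotopy equivalent strict sublevel sets, and its stationary points there are the clause-stationary points. For matroidal constraints, the nondegenerate ones are unavoidable in the sense of Theorem 5.1. For other formulas, we do not claim that clause-stationarity is the strongest attainable notion.

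The constants $M$ and $\varepsilon$ were chosen to keep the proofs short, and they are very conservative for long formulas. Finding practical values and testing the method numerically remain to be done.

## References

1. Andreani, R., Fukuda, E.H., Silva, P.J.S.: A Gauss–Newton approach for solving constrained optimization problems using differentiable exact penalties. J. Optim. Theory Appl. **156**, 417–449 (2013)
2. Fletcher, R.: A class of methods for nonlinear programming with termination and convergence properties. In: Abadie, J. (ed.) Integer and Nonlinear Programming, pp. 157–173. North-Holland, Amsterdam (1970)
3. Glad, T., Polak, E.: A multiplier method with automatic limitation of penalty growth. Math. Program. **17**, 140–155 (1979)
4. Di Pillo, G., Grippo, L.: A continuously differentiable exact penalty function for nonlinear programming problems with inequality constraints. SIAM J. Control Optim. **23**, 72–84 (1985)
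5. Lucidi, S.: New results on a continuously differentiable exact penalty function. SIAM J. Optim. **2**, 558–574 (1992)
6. Fukuda, E.H., Silva, P.J.S., Fukushima, M.: Differentiable exact penalty functions for nonlinear second-order cone programs. SIAM J. Optim. **22**, 1607–1633 (2012)
7. Dolgopolik, M.V.: A unified approach to the global exactness of penalty and augmented Lagrangian functions I: parametric exactness. arXiv:1709.07073 (2017)
8. Estrin, R., Friedlander, M.P., Orban, D., Saunders, M.A.: Implementing a smooth exact penalty function for general constrained nonlinear optimization. arXiv:1912.02093 (2019)
9. Hu, X., Liu, X., Toh, K.-C., Xiao, N.: Partial envelope for optimization problem with nonconvex constraints. arXiv:2510.22223 (2025)
10. Themelis, A., Stella, L., Patrinos, P.: Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms. SIAM J. Optim. **28**, 2274–2303 (2018)
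11. Wang, J., Themelis, A., Markovsky, I., Patrinos, P.: A Lasry–Lions envelope approach for mathematical programs with complementarity constraints. arXiv:2507.04694 (2025)
12. Scheel, H., Scholtes, S.: Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Math. Oper. Res. **25**, 1–22 (2000)
13. Ralph, D., Wright, S.J.: Some properties of regularization and penalization schemes for MPECs. Optim. Methods Softw. **19**, 527–556 (2004)
14. Kanzow, C., Weiß, F.: An exact penalty approach for general $\ell_0$-sparse optimization problems. arXiv:2312.15706 (2023)
15. Stein, O.: Lifting mathematical programs with complementarity constraints. Math. Program. **131**, 71–94 (2012)
16. Izmailov, A.F., Pogosyan, A.L., Solodov, M.V.: Semismooth Newton method for the lifted reformulation of mathematical programs with complementarity constraints. Comput. Optim. Appl. **51**, 199–221 (2012)
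17. Jongen, H.Th., Rückmann, J.-J., Shikhman, V.: MPCC: critical point theory. SIAM J. Optim. **20**, 473–484 (2009)
18. Jongen, H.Th., Rückmann, J.-J., Stein, O.: Disjunctive optimization: critical point theory. J. Optim. Theory Appl. **93**, 321–336 (1997)
19. Dorsch, D., Shikhman, V., Stein, O.: Mathematical programs with vanishing constraints: critical point theory. J. Glob. Optim. **52**, 591–605 (2012)
20. Shikhman, V.: Topological approach to mathematical programs with switching constraints. Set-Valued Var. Anal. **30**, 335–354 (2022)
21. Lämmel, S., Shikhman, V.: On nondegenerate M-stationary points for sparsity constrained nonlinear optimization. J. Glob. Optim. **82**, 219–242 (2022)
22. Goresky, M., MacPherson, R.: Stratified Morse Theory. Springer, Berlin (1988)
23. Anderson, W.N., Duffin, R.J.: Series and parallel addition of matrices. J. Math. Anal. Appl. **26**, 576–594 (1969)
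24. Shapiro, V.: Semi-analytic geometry with R-functions. Acta Numer. **16**, 239–303 (2007)
25. Moser, J.: On the volume elements on a manifold. Trans. Am. Math. Soc. **120**, 286–294 (1965)
26. Hartman, P.: Ordinary Differential Equations. Wiley, New York (1964)
27. Björner, A.: The homology and shellability of matroids and geometric lattices. In: White, N. (ed.) Matroid Applications, pp. 226–283. Cambridge University Press, Cambridge (1992)
28. Facchinei, F.,uidi, S.: Quadratically and superlinearly convergent algorithms for the solution of inequality constrained minimization problems. J. Optim. Theory Appl. **85**, 265–289 (1995)
29. Facchinei, F., Fischer, A., Kanzow, C.: On the accurate identification of active constraints. SIAM J. Optim. **9**, 14–32 (1998)
30. Facchinei, F.: Minimization of SC¹ functions and the Maratos effect. Oper. Res. Lett. **17**, 131–137 (1995)
31. Bertsekas, D.P.: Nonlinear Programming, 2nd edn. Athena Scientific, Belmont (1999)

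*Correction to reference 28: the authors are F. Facchinei and S. Lucidi.*
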